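# Signed Weights and the Optimal Speed of Average Consensus in Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much faster average consensus can be when doubly stochastic weights are replaced by weights of arbitrary sign. We retain two properties of the doubly stochastic case: consensus states are equilibria, and no step increases the Euclidean norm of the state. The graph is fixed, strongly connected and known to the designer, and nodes may store and send vectors. For every such graph and every horizon, the least achievable error, over all time-varying linear schemes with these properties, is the value of a semidefinite program of polynomial size. Let the graph have $n$ nodes and diameter $D$, let every edge lie on a cycle of length at most $\ell$, and let $\gamma$ be the largest spectral gap of the symmetric part of a doubly stochastic weight matrix. We construct schemes that halve the error in $O(\sqrt{\ell/\gamma})$ and $O(\sqrt{nD})$ steps, and show that both bounds are optimal in the worst case. Conversely, every scheme needs $\Omega((\gamma\log n)^{-1/4})$ steps, and every single signed weight matrix has gap $O(\sqrt{\gamma\log n})$. A family of directed graphs attains both limits up to logarithmic factors.**

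***Index Terms*—Average consensus, directed graph, doubly stochastic matrix, negative weights, acceleration, semidefinite programming.**

## I. Introduction and Background

Computing the average of values held by the nodes of a network is a basic step in distributed estimation, control and optimization. The standard method is a linear iteration whose weight matrix is doubly stochastic and respects the communication graph. When links are directed, even finding such weights is a nontrivial task. Domínguez-García and Hadjicostis [1] solved it with distributed algorithms in which each node rescales its outgoing weights (see also [2]). They closed by proposing that the nonnegativity constraint be dropped in search of faster convergence.

For undirected graphs, negative coefficients are known to be useful. They appear in optimal weight matrices [3], and second-order and Chebyshev iterations use them to reduce the convergence time from $1/\gamma$ to $1/\sqrt\gamma$, where $\gamma$ is the spectral gap [4]–[6]. These accelerations rely on a real spectrum. If the remaining eigenvalues may fill a disc centered at the origin, no polynomial filter improves on the plain iteration [7].

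Some constraint must replace nonnegativity for the question to be meaningful. Gathering the values along a tree and broadcasting the result takes twice the diameter, but a unit perturbation at the root then shifts every estimate by one unit. Doubly stochastic iterations never amplify a perturbation. We keep this property, together with the requirement that consensus states be equilibria, and call the resulting linear schemes *admissible*. Signs, memory and time variation are otherwise unrestricted.

In this paper, we find the optimal speed of admissible schemes. Write $T^\pm$ for the least number of steps in which such a scheme halves the Euclidean error for every input. Write $\gamma^+$ and $\gamma^\pm$ for the best spectral gaps of the symmetric part of a single admissible $n\times n$ matrix, with nonnegative and with signed entries respectively. Our results are as follows.

1. The optimal scheme for a given graph and horizon is obtained exactly from a semidefinite program, and $n$ registers per node suffice (Theorem 1).
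2. Acceleration is possible in directed graphs. If every edge lies on a cycle of length at most $\ell$, then $T^\pm=O(\sqrt{\ell/\gamma^+})$. Also, $T^\pm=O(\sqrt{nD})$, where $D$ is the diameter (Corollary 2). Both bounds are tight in the worst case (Theorem 4).
3. On every strongly connected graph, $\gamma^\pm=O(\sqrt{\gamma^+\log n})$ and $T^\pm=\Omega((\gamma^+\log n)^{-1/4})$ (Corollary 3). There are directed graphs with $\gamma^+=O(\log n/n)$, $\gamma^\pm=\Omega(n^{-1/2})$ and $T^\pm=O(n^{1/4})$ (Theorem 5).

Thus a change of signs can replace the best spectral gap by essentially its square root, and signs with memory can replace the time $1/\gamma^+$ by essentially its fourth root. Neither exponent can be improved. As in [3] and [8], the weights are designed with knowledge of the graph. Unlike [1], we allow a node to send different messages, which may be vectors, to different out-neighbors.

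Section II fixes the model and proves two lemmas. Section III derives the semidefinite program, and Section IV presents the accelerated algorithm. Section V proves the lower bounds, gives the extremal graphs, and compares our work with earlier results. Section VI concludes.

## II. Preliminaries

### A. Notation

Transposition is denoted by $'$, the pseudoinverse by $\dagger$, and the Euclidean and spectral norms by $\|\cdot\|$. The vector $\mathbf 1_{\mathcal S}$ is the indicator of a set $\mathcal S$, and $\mathbf 1_j$ that of $\{j\}$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1'/n$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

### B. Graph Theoretic Notions

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a strongly connected directed graph with $n\ge2$ nodes, where $(j,i)\in\mathcal E$ means that $i$ can send to $j$. Each step of a *walk* either follows an edge or stays in place. Let $D$ be the diameter, and let $\ell$ be the least integer such that every edge lies on a directed cycle of length at most $\ell$. Then $\ell\le D+1$, and $\ell=2$ for undirected graphs.

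For $\mathcal S\subset\mathcal V$, let $\partial\mathcal S$ consist of the nodes outside $\mathcal S$ that receive from $\mathcal S$. The *vertex expansion* is

$$\psi=\min_{\emptyset\ne\mathcal S\subsetneq\mathcal V}\frac{|\partial\mathcal S|}{\min\{|\mathcal S|,\,n-|\mathcal S|\}}.$$

A matrix with blocks $P_{ji}$ *conforms* to $\mathcal G$ if $P_{ji}=0$ whenever $j\ne i$ and $(j,i)\notin\mathcal E$.

### C. Admissible Schemes

Node $j$ holds a vector $z_j[k]\in\mathbb R^m$, whose entries we call *registers*, and has a unit vector $e_j\in\mathbb R^m$. Let $E$ be the isometry that maps $u\in\mathbb R^n$ to the vector with blocks $u_je_j$, and let $e=E\mathbf 1$. Given the initial values $u$, the nodes compute

$$z[0]=Eu,\qquad z[k+1]=P[k]z[k],\qquad x[k]=E'z[k],\tag{1}$$

where $x_j[k]$ is the estimate of node $j$. A matrix $P$ is *admissible* if it conforms to $\mathcal G$ and

$$Pe=e,\qquad\|P\|\le1.\tag{2}$$

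Expanding $\|P'e-e\|^2$ shows that (2) implies $P'e=e$, so the sum of the estimates is conserved. For $m=1$ and $e=\mathbf 1$, the nonnegative admissible matrices are exactly the conforming doubly stochastic ones.

A scheme is admissible if every $P[k]$ is. We may let $m$ and $e_j$ depend on $j$ and $k$, with $P[k]e[k]=e[k+1]$, since padding with zeros and changing the orthonormal basis at each node restores the form (1).

The *transfer matrix* of a scheme with $T$ steps is $M=E'P[T-1]\cdots P[0]E$. Its *error* is $\|M-J\|$, which is the maximum of $\|Mu\|$ over unit vectors $u\perp\mathbf 1$. Let $T^\pm$ be the least $T$ for which some admissible scheme has error at most $1/2$. Schemes can be concatenated, with the estimates of one as the inputs of the next. Hence error $\varepsilon$ is reached in $T^\pm\lceil\log_2(1/\varepsilon)\rceil$ steps.

An admissible matrix is *local* if its blocks factor as $P_{ji}=G_{ji}'F_{ji}$, where

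$$\sum_jF_{ji}'F_{ji}\preceq I\quad\forall i,\qquad\sum_iG_{ji}'G_{ji}\preceq I\quad\forall j.\tag{3}$$

Each node can check its own part of (3), just as it can check a column sum and a row sum. Doubly stochastic matrices are local, with $F_{ji}=G_{ji}=\sqrt{p_{ji}}$. Let $T^{\rm loc}\ge T^\pm$ be the optimal time among schemes with local matrices.

For an admissible $n\times n$ matrix $P$ with $e=\mathbf 1$, define the *gap*

$$\gamma(P)=\min\{x'(I-P)x:\ x\perp\mathbf 1,\ \|x\|=1\}.$$

Let $\gamma^\pm$ be its maximum over all such matrices, and $\gamma^+$ its maximum over the doubly stochastic ones. We have $\|P-J\|\ge1-\gamma(P)$ and $\|(I+P)/2-J\|\le1-\gamma(P)/4$. Therefore, within a factor of 4, these maxima are the best per-step contractions in the sense of [3]. For doubly stochastic $Q=[q_{ji}]$,

$$x'(I-Q)x=\tfrac12\sum_{j,i}q_{ji}(x_j-x_i)^2.\tag{4}$$

### D. Ancillary Results

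We use the directed Cheeger inequality of Lau, Tung and Wang [9, Thm. 1.3]. With unit node weights, it states that $\psi=O(\sqrt{\gamma^+\log(\Delta/\psi)})$, where $\Delta$ is the maximum degree. Since $\psi\ge1/n$, it gives

$$\psi=O\big(\sqrt{\gamma^+\log n}\big).\tag{5}$$

The first lemma describes one step of a scheme in terms of Gram matrices.

*Lemma 1:* For $j\in\mathcal V$, let $R_j$ and $S_j$ be matrices with $n$ columns, and set $X_j=R_j'R_j$ and $Y_j=S_j'S_j$. There is a conforming $P$ with $\|P\|\le1$ and $\sum_iP_{ji}R_i=S_j$ for all $j$ if and only if there is a conforming $W$, with $n\times n$ blocks, such that

$$\begin{bmatrix}\operatorname{diag}(Y_j)&W\\W'&\operatorname{diag}(X_j)\end{bmatrix}\succeq0,\qquad\sum_iW_{ji}=Y_j\quad\forall j.\tag{6}$$

*Proof:* Given $P$, set $W_{ji}=S_j'P_{ji}R_i$. The matrix in (6) is obtained from $\begin{bmatrix}I&P\\P'&I\end{bmatrix}\succeq0$ by multiplying on the right by $\operatorname{diag}(S_1,\dots,S_n,R_1,\dots,R_n)$ and on the left by its transpose. The row sums are as required.

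Given $W$, set $P_{ji}=(S_j^\dagger)'W_{ji}R_i^\dagger$. Applying the same operation to (6) with the pseudoinverses gives a positive semidefinite matrix whose diagonal blocks are orthogonal projections and whose off-diagonal block is $P$. Hence $\|P\|\le1$. Positive semidefiniteness also forces $W_{ji}$ to vanish on the kernel of $R_i$. Thus $W_{ji}R_i^\dagger R_i=W_{ji}$, and $\sum_iP_{ji}R_i=(S_j^\dagger)'S_j'S_j=S_j$. ■

The second lemma shows that time averages can be formed admissibly.

*Lemma 2:* Let $U$ be admissible, and let $t\ge2$ be a power of two. There is an admissible scheme with $t-1$ steps and transfer matrix $M=\frac1t\sum_{k<t}E'U^kE$, which is local if $U$ is. If $Eu=(I-U)w+\eta$, then

$$\|Mu\|\le2\|w\|/t+\|\eta\|.\tag{7}$$

*Proof:* Keep two copies of the registers, with unit vectors $(e_j,e_j)/\sqrt2$. In stage $s=0,\dots,\log_2t-1$, apply $U$ to the first copy $2^s$ times while holding the second. Then replace both copies by their mean. This last operation is an orthogonal projection within each node, so it can be merged with the preceding step without violating (2) or (3). The stages apply $\prod_s\frac12(I+U^{2^s})=\frac1t\sum_{k<t}U^k$. Finally, (7) follows from $\sum_{k<t}U^k(I-U)=I-U^t$. ■

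## III. Optimal Schemes via Semidefinite Programming

The transfer matrix is a product of the unknown matrices $P[k]$, whose dimensions are not bounded in advance. The design problem is nevertheless convex in suitable variables.

*Theorem 1:* For every $\mathcal G$ and $T\ge1$, the least error of an admissible scheme with $T$ steps equals the value of the following semidefinite program in the symmetric $n\times n$ matrices $X_j[k]$ and the conforming matrices $W[k]$:

$$\begin{aligned}\text{minimize}\quad&\|M-J\|,\ \text{where row $j$ of $M$ is }\mathbf 1'X_j[T],\\\text{subject to}\quad&X_j[0]=\mathbf 1_j\mathbf 1_j'\ \text{ and }\ \mathbf 1'X_j[k]\mathbf 1=1\ \text{ for all }j,k,\\&(X,Y,W)=(X[k],X[k+1],W[k])\text{ satisfies (6) for }0\le k<T.\end{aligned}$$

The optimum is attained by a scheme with $n$ registers per node.

*Proof:* Given a scheme, write $z_j[k]=R_j[k]u$ and set $X_j[k]=R_j[k]'R_j[k]$. We have $R_j[0]=e_j\mathbf 1_j'$, and (2) gives $R_j[k]\mathbf 1=e_j$. These identities and Lemma 1 yield all the constraints. Moreover, $x_j[T]=e_j'R_j[T]u=\mathbf 1'X_j[T]u$, so $M$ is the transfer matrix.

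Conversely, given a feasible point, set $R_j[k]=X_j[k]^{1/2}$ and $e_j[k]=R_j[k]\mathbf 1$, which is a unit vector. Lemma 1 provides conforming matrices $P[k]$ of norm at most one that map $R[k]$ to $R[k+1]$, and therefore $e[k]$ to $e[k+1]$. Since $R_j[0]u=u_je_j[0]$, these matrices form an admissible scheme with $m=n$ and transfer matrix $M$. Such schemes form a compact set, so the optimum is attained. ■

Corollary 2 below gives $T^\pm=O(n)$. Hence $T^\pm$ is determined by programs of size polynomial in $n$. The next result shows that, at the cost of more memory, constant weights are optimal within a factor of two.

*Corollary 1:* There is an admissible matrix $\hat P$ such that the scheme $P[k]\equiv\hat P$ has error at most $2^{1-\lfloor k/T^\pm\rfloor}$ after $k$ steps, for every $k$.

*Proof:* Take an optimal scheme with $T=T^\pm$ steps, and replace $P[T-1]$ by $EE'P[T-1]$. Keep $T$ copies of the registers, with unit vectors $(e_j,\dots,e_j)/\sqrt T$. Let $\hat P$ apply $P[s]$ to copy $s$ and store the result in copy $s+1$ modulo $T$.

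For $u\perp\mathbf 1$, the contents of every copy remain orthogonal to $e$ and never grow in norm. Within $T$ steps they arrive in copy $0$ as a vector in the range of $E$. Every further $T$ steps reduce their norm by at least one half. ■

## IV. Accelerated Averaging in Directed Graphs

In the algorithm of this section, a receiver computes a discrepancy for each incoming value and returns it to the sender along a directed path. The sender adds it to a later transmission, where it acts as momentum. Discrepancies vanish at consensus, so the return paths use none of the nodes' unit weight budgets.

### A. Algorithm Formulation

A *walk system* is a finite family of walks $a=(a_0,\dots,a_{h_a})$, with $h_a\ge1$ and weights $q_a>0$. Write $i(a)=a_0$ and $j(a)=a_{h_a}$. We require, for every node $v$,

$$\sum_{a:\,i(a)=v}q_a=\sum_{a:\,j(a)=v}q_a=:\sigma_v,\qquad\sum_aq_a\,\big|\{t\ge1:a_t=v\}\big|=1.\tag{8}$$

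A conforming doubly stochastic matrix, such as one produced by the algorithms of [1], is a system of one-step walks.

Let $\ell_a$ be $h_a$ plus the distance from $j(a)$ to $i(a)$. Assign to $a$ a cyclic list of $17\ell_a$ registers.

- The first $h_a$ are *forward registers*, held by $a_1,\dots,a_{h_a}$. The last of these is called $f_a$ and is held by $j(a)$.
- The others are *return registers*, held by the successive nodes of a walk from $j(a)$ to $i(a)$ that is padded by staying in place. The last of these is called $\rho_a$ and is held by $i(a)$.

The vector $e$ equals $\sqrt{q_a}$ on the forward registers of $a$ and zero on all return registers. By (8), each $e_v$ is a unit vector.

**Algorithm 1** (one step, at each node $v$)

1. **Compute**, if $\sigma_v>0$:
$$y_v=\frac1{\sigma_v}\Big(\sum_{j(a)=v}\sqrt{q_a}\,f_a-\sum_{i(a)=v}\sqrt{q_a}\,\rho_a\Big).$$
2. **Update:** $f_a\leftarrow f_a-\sqrt{q_a}\,y_v$ for $j(a)=v$, and $\rho_a\leftarrow\rho_a+\sqrt{q_a}\,y_v$ for $i(a)=v$.
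3. **Transmit** the content of every register to the next register in its cyclic list.

Let $U$ be the matrix of this step. Lines 1–2 reflect the registers of $v$ along a vector of squared norm $2\sigma_v$, and line 3 permutes registers along edges or within nodes. Thus $U$ is conforming and orthogonal, and it factors as in (3). In the state $e$ we have $y_v=1$, so line 2 sets $f_a=0$ and $\rho_a=\sqrt{q_a}$, and line 3 restores $e$. Hence $U$ is admissible and local. The full scheme applies Lemma 2 to $U$.

### B. Convergence Analysis

*Theorem 2:* Given a walk system, let $h=\max_ah_a$ and $\mu_v=\sum_{j(a)=v}q_ah_a$. Suppose that $\lambda>0$ satisfies

$$\lambda\min_{c\in\mathbb R}\sum_v\mu_v(x_v-c)^2\le\sum_a\frac{q_a}{\ell_a}\big(x_{j(a)}-x_{i(a)}\big)^2\qquad\forall x\in\mathbb R^n.\tag{9}$$

Then $T^{\rm loc}\le66(\lambda^{-1/2}+h)$.

*Proof:* Fix a unit vector $u\perp\mathbf 1$. We construct vectors $w$ and $\eta$ for use in (7). Define

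$$s_a=\sqrt{q_a}\sum_{t=1}^{h_a}u_{a_t},\qquad\nu_a^2=q_a\sum_{t=1}^{h_a}u_{a_t}^2.$$

Then $s_a^2\le h_a\nu_a^2$, and $\sum_a\nu_a^2=1$ by (8).

Let $\eta$ equal $s_a/(16h_a)$ on the first $16h_a$ return registers of each $a$, and zero elsewhere. Then $\|\eta\|^2=\sum_as_a^2/(16h_a)\le1/16$. The entries of $g=Eu-\eta$ sum to zero on each cyclic list. For numbers $\phi_a$ to be chosen, set

$$w_{a,t}=\phi_a+\sum_{t'\le t}g_{a,t'}.$$

Cyclically consecutive entries of $w$ differ by the corresponding entry of $g$. Therefore $(I-U)w=g$, provided that every $y_v$ vanishes in the state $w$. In that state, $f_a=\phi_a+s_a$ and $\rho_a=\phi_a$. With $b_v=\sum_{j(a)=v}\sqrt{q_a}\,s_a$, the proviso is equivalent to

$$\sum_a\phi_a\sqrt{q_a}\,\big(x_{j(a)}-x_{i(a)}\big)=-b'x\qquad\forall x\in\mathbb R^n.\tag{10}$$

By (8), $\sum_vb_v=\sum_vu_v=0$. By the Cauchy–Schwarz inequality, $b_v^2\le\mu_v\sum_{j(a)=v}\nu_a^2$. Consequently, (9) gives

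$$|b'x|^2\le\min_c\sum_v\mu_v(x_v-c)^2\le\frac1\lambda\sum_a\frac{q_a}{\ell_a}\big(x_{j(a)}-x_{i(a)}\big)^2.$$

Thus $-b'x$ is a linear functional, of norm at most $\lambda^{-1/2}$, of the vector with entries $\sqrt{q_a/\ell_a}\,(x_{j(a)}-x_{i(a)})$. Representing it as an inner product gives a solution of (10) with $\sum_a\ell_a\phi_a^2\le1/\lambda$.

The partial sums of $g$ on list $a$ are at most $\sqrt{h_a}\,|\nu_a|$ in magnitude, and they vanish from position $17h_a$ onward. Hence

$$\|w\|\le\tau:=\sqrt{17}\,(\lambda^{-1/2}+h).$$

Choose a power of two $t\in[8\tau,16\tau)$. By (7), the error is at most $1/4+1/4$, and the number of steps is less than $16\tau\le66(\lambda^{-1/2}+h)$. ■

*Corollary 2:* On every strongly connected directed graph,

$$T^\pm\le T^{\rm loc}=O\Big(\min\big\{\sqrt{\ell/\gamma^+},\ \sqrt{nD}\big\}\Big).$$

*Proof:* For the first bound, use the one-step walks of a doubly stochastic matrix with gap $\gamma^+$. Then $h=1$, $\mu_v=1$ and $\ell_a\le\ell$. By (4), we may take $\lambda=2\gamma^+/\ell$. The additive term is absorbed because $\gamma^+\le2\le\ell$.

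For the second, fix a node $o$. For each $v\ne o$, take shortest paths from $o$ to $v$ and from $v$ to $o$, each with weight $1/(2n)$. Their total contribution to the second sum in (8) is less than one at every node. Complete the system with one-step walks that stay in place.

Then $h\le D$, $\ell_a\le2D$, and $\mu_v\le2$ for $v\ne o$. The right side of (9) is at least $\frac1{2nD}\sum_v(x_v-x_o)^2$. Taking $c=x_o$ shows that $\lambda=1/(4nD)$ is valid. ■

## V. Limits on the Speed of Averaging

### A. Lower Bounds

*Theorem 3:* On every strongly connected directed graph:

1. $T^\pm\ge(8\gamma^\pm)^{-1/2}$ and $T^{\rm loc}\ge(8\gamma^+)^{-1/2}$;
2. $\gamma^\pm\le4\psi$;
3. every sequence of conforming doubly stochastic matrices needs at least $1/(4\psi)$ steps to reach error $1/2$.

*Proof:* For Conclusion 1, take a scheme with $T$ steps and error at most $1/2$. The $n\times n$ matrix $\bar P=\frac1T\sum_kE'P[k]E$ is admissible. Let $u\perp\mathbf 1$ be a unit vector that attains $\gamma(\bar P)$. Since $\|P[k]\|\le1$,

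$$\|P[k]Eu-Eu\|^2\le2u'(I-E'P[k]E)u.$$

Telescoping and the Cauchy–Schwarz inequality give

$$\tfrac12\le\|Mu-u\|\le\sum_k\|P[k]Eu-Eu\|\le T\sqrt{2\gamma(\bar P)}.$$

This proves the first bound. If $P$ is local, then

$$n=e'Pe=\sum_{j,i}(G_{ji}e_j)'(F_{ji}e_i),$$

while (3) bounds both $\sum\|G_{ji}e_j\|^2$ and $\sum\|F_{ji}e_i\|^2$ by $n$. Equality in the Cauchy–Schwarz inequality forces $G_{ji}e_j=F_{ji}e_i$. Thus $E'PE$ is nonnegative. For a local scheme, $\bar P$ is therefore doubly stochastic, which proves the second bound.

For Conclusion 2, let $\mathcal S$ attain $\psi$, and put $s=\mathbf 1_{\mathcal S}$. Let $L=I-P$, where $P$ is an admissible $n\times n$ matrix. The vector $Ls$ sums to zero and is supported on $\mathcal S\cup\partial\mathcal S$. Also, $\|Ls\|^2\le2s'Ls$. Hence

$$s'Ls=-\mathbf 1_{\partial\mathcal S}'Ls\le\sqrt{2|\partial\mathcal S|\,s'Ls},$$

so $s'Ls\le2|\partial\mathcal S|$. Replacing $s$ by $s-Js$ leaves $s'Ls$ unchanged, and $\|s-Js\|^2\ge\frac12\min\{|\mathcal S|,n-|\mathcal S|\}$. The claim follows.

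For Conclusion 3, start from $u=s$. All values stay in $[0,1]$, so $s'x[k]$ decreases by at most $|\partial\mathcal S|$ per step. To reach error $1/2$, it must decrease by at least $\frac12\|s-Js\|^2$. ■

Combining Theorem 3 with (5) and Corollary 2 gives the following.

*Corollary 3:* On every strongly connected directed graph,

$$\gamma^\pm=O\big(\sqrt{\gamma^+\log n}\big),\qquad T^\pm=\Omega\big((\gamma^+\log n)^{-1/4}\big).$$

On every graph with bounded $\ell$, including all undirected graphs, $T^{\rm loc}=\Theta(1/\sqrt{\gamma^+})$, with constants depending only on the bound on $\ell$.

*Example 1:* A single signed $n\times n$ matrix can be quadratically faster than every sequence of doubly stochastic matrices. Take two disjoint cliques $\mathcal A$ and $\mathcal B$ of size $N$, and two further nodes $1$ and $2$ linked in both directions to all other nodes. Since $\psi\le2/N$, doubly stochastic sequences need at least $N/8$ steps.

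Let $V$ have the orthonormal columns $(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B})/\sqrt{2N}$ and $(\mathbf 1_1-\mathbf 1_2)/\sqrt2$. Let $\theta\in(0,\pi/2)$ satisfy $\cos\theta=N/(N+1)$, and set

$$\kappa=\frac{1-\sin\theta}{1+\sin\theta},\qquad R=\begin{bmatrix}\cos\theta&-\kappa\sin\theta\\\sin\theta&\kappa\cos\theta\end{bmatrix},\qquad P=J+VRV'.$$

The entries of $P$ between $\mathcal A$ and $\mathcal B$ are $1/n-\cos\theta/(2N)=0$, and $\|R\|=1$. Hence $P$ is admissible. The matrix $R-\sqrt\kappa I$ is nilpotent with norm $1-\kappa=\Theta(N^{-1/2})$, so

$$\|P^k-J\|\le\kappa^{k/2}+k(1-\kappa)\kappa^{(k-1)/2}.$$

The error reaches $1/2$ in $O(\sqrt N)$ steps. □

### B. The Cost of Long Return Paths

The dependence on $\ell$ and $D$ in Corollary 2 cannot be improved, even by schemes that are not local.

*Theorem 4:* For all integers $L\ge1$ and $N\ge128L$, there is a strongly connected directed graph with $n=2N+L+1$, $\ell=D=L+2$ and $\gamma^+=\Theta(1/n)$, on which

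$$T^\pm=\Theta\big(\sqrt{\ell/\gamma^+}\big)=\Theta\big(\sqrt{nD}\big).$$

*Proof:* The nodes are a hub $o$, two sets $\mathcal A$ and $\mathcal B$ of size $N$, and $v_1,\dots,v_L$. The hub sends to every node. Every node of $\mathcal A$ sends to $o$, every node of $\mathcal B$ sends to $v_1$, and $v_1\to\cdots\to v_L\to o$ is a path. Thus $\ell=D=L+2$.

For each $v\ne o$, take the permutation matrix of a cycle through the edge from $o$ to $v$, and let $Q$ be the mean of these matrices. By (4), for $x\perp\mathbf 1$,

$$x'(I-Q)x\ge\frac1{2n}\sum_v(x_v-x_o)^2\ge\frac{\|x\|^2}{2n}.$$

Since $\partial\mathcal B=\{v_1\}$, Theorem 3 gives $\gamma^+\le4/N$. Hence $\gamma^+=\Theta(1/n)$.

Now group the steps of an optimal scheme into blocks of $L$, adding identity steps if necessary. This gives an admissible scheme with $\lceil T^\pm/L\rceil$ steps on the graph whose edges are the paths of length at most $L$ in $\mathcal G$. In that graph, $\partial\mathcal B=\{v_1,\dots,v_L\}$, so the vertex expansion is at most $L/N$. By Theorem 3,

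$$\lceil T^\pm/L\rceil\ge\sqrt{N/(32L)}\ge2.$$

It follows that $T^\pm\ge\sqrt{NL/128}$. Corollary 2 gives the matching upper bound. ■

### C. Graphs with a Fourth-Root Speedup

The next construction consists of many layers, with numerous edges leading upward and few leading down. Nonnegative weights can make little use of the upward edges, because all the weight sent up must come back. Signed weights on these edges can cancel at consensus and are not limited in this way.

*Theorem 5:* For every integer $K\ge8$, there is a strongly connected directed graph with $n=K^2$ nodes on which

$$\gamma^+=O(\log n/n),\qquad\gamma^\pm=\Omega(n^{-1/2}),\qquad T^\pm=O(n^{1/4}).$$

Every local scheme on this graph needs $\Omega(\sqrt{n/\log n})$ steps.

*Proof:* The nodes are the pairs $(r,p)$, with *layer* $r\in\{0,\dots,K-1\}$ and *column* $p\in\mathbb Z_K$. Let $|p-p'|$ denote cyclic distance. Node $(r,p)$ sends to $(0,p)$, and to every $(s,p')$ with

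$$s\ge r,\qquad|p-p'|^2\le40(s-r+1)\ln K.\tag{11}$$

The graph is strongly connected, and each column contains a bidirectional star centered in layer $0$.

*1) Doubly stochastic weights.* Let $Q$ be conforming and doubly stochastic. The $Q$-weighted total increase in layer equals the weighted total decrease. The latter is at most $K^2=n$, since all decreasing edges end at the $K$ nodes of layer $0$. Decreasing edges do not change the column, so (11) gives

$$\sum_{j,i}q_{ji}|p_j-p_i|^2\le80\,n\ln K.$$

Apply (4) to the real and imaginary parts of $\exp(2\pi\mathrm ip/K)$, both of which are orthogonal to $\mathbf 1$. This yields $\gamma(Q)\le160\pi^2(\ln K)/K^2$.

By Conclusion 1 of Theorem 3, the claim on local schemes follows, and the claim on $\gamma^\pm$ will follow from that on $T^\pm$. It remains to construct a scheme with $O(\sqrt K)$ steps.

*2) An orthogonal step.* Let $Z$ be the cyclic shift on $\mathbb R^K$, and set $A=(Z+Z')/2$ and $B=(Z-Z')/2$. Since $A^2-B^2=I$, the matrix $\begin{bmatrix}A&B\\B&A\end{bmatrix}$ is orthogonal.

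Let $v_r\in\mathbb R^K$ hold the estimates of layer $r$. Add a vector of registers $\alpha$ in layer $0$ and a vector $\omega$ in layer $K-1$, with $e=0$ on both. Define an orthogonal map $C:(v,\alpha)\mapsto(v^+,\omega^+)$ by

$$c_0=\alpha,\qquad v_r^+=Av_r+Bc_r,\qquad c_{r+1}=Bv_r+Ac_r,\qquad\omega^+=c_K.$$

Eliminating the $c_r$ gives

$$\begin{aligned}v_s^+&=Av_s+BA^s\alpha+\sum_{r<s}BA^{s-r-1}Bv_r,\\\omega^+&=A^K\alpha+\sum_rA^{K-1-r}Bv_r.\end{aligned}\tag{12}$$

Let $U$ consist of $C$ together with the update $\alpha^+=\omega$.

Suppose that $u\perp\mathbf 1$ is constant on columns, so that every layer of $u$ equals the same vector $g\perp\mathbf 1$. Let $w$ be the state with

$$v_r=g/2\quad\forall r,\qquad\alpha=\omega=c:=\tfrac12(I-A)^\dagger Bg.$$

Then $c_r=c$ for all $r$. Using $B^2=-(I-A)(I+A)$, we obtain $v_r^+=-g/2$. Thus $(I-U)w=Eu$. The eigenvalues of $(I-A)^\dagger B$ have magnitude at most $\cot(\pi/K)\le K/\pi$, and $\|u\|^2=K\|g\|^2$. Therefore

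$$\|w\|^2\le\frac K4\|g\|^2+\frac{K^2}{2\pi^2}\|g\|^2\le K\|u\|^2.\tag{13}$$

*3) Making the step admissible.* We have $A^m=\mathbb E[Z^{S_m}]$, where $S_m$ is a sum of $m$ independent uniform signs. Define $A_m$ in the same way, but with $S_m$ replaced by zero whenever $|S_m|>\sqrt{10m\ln K}$. Hoeffding's inequality gives $\|A_m-A^m\|\le4K^{-5}$.

Let $\tilde C$ be obtained by substituting $A_m$ for each power $A^m$ in (12). It has $K+1$ block rows and columns, so $\|\tilde C-C\|\le8K^{-4}$. Let $\hat C$ apply $\tilde C$ and then multiply every output block by $H=I-K^{-2}(I-A)$.

All blocks are circulant. Hence $\hat C$ preserves both the subspace of states that are constant within each block and its orthogonal complement. On the former, it acts as $v^+=v$, $\omega^+=\alpha$. On the latter, $\|H\|\le1-8K^{-4}$, because $1-\cos(2\pi/K)\ge8/K^2$. Consequently,

$$\|\hat C\|\le1,\qquad\|\hat C-C\|\le2K^{-2}+8K^{-4}.$$

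The block of $\hat C$ from layer $r$ to layer $s$ vanishes unless $s\ge r$. It shifts columns by at most $3+\sqrt{10(s-r+1)\ln K}$, which is allowed by (11). The update $\alpha^+=\omega$ uses edges into layer $0$. Thus the matrix $\hat U$, obtained from $U$ by replacing $C$ with $\hat C$, is admissible.

For $u$ and $w$ as above, $Eu=(I-\hat U)w+\eta$ with $\eta=(\hat U-U)w$. By (13) and $K\ge8$, we have $\|\eta\|\le\|u\|/8$. Apply Lemma 2 with a power of two $t\in[8\sqrt K,16\sqrt K)$. The resulting transfer matrix $M_2$ satisfies

$$\|M_2u\|\le\tfrac38\|u\|\quad\text{for every column-constant }u\perp\mathbf 1.$$

*4) The full scheme.* Let $\Pi$ be the projection that averages each column. Each column's star has $K$ nodes and diameter two. Running the scheme of Corollary 2 three times on every star takes $O(\sqrt K)$ steps and gives a transfer matrix $M_1$ with $\|M_1-\Pi\|\le1/8$. For $u\perp\mathbf 1$,

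$$\|M_2M_1u\|\le\|M_2\Pi u\|+\|(M_1-\Pi)u\|\le\tfrac12\|u\|.$$

Hence $T^\pm=O(\sqrt K)=O(n^{1/4})$. ■

*Remark 1:* The gap measures the contraction guaranteed in one step. A nonsymmetric matrix may converge faster than its gap suggests, as Example 1 illustrates. The separation between $\gamma^\pm$ and $\gamma^+$ in Theorem 5 is therefore not a statement about spectral radii. The separation between $T^\pm$ and $T^{\rm loc}$ concerns actual convergence times, and its lower bound applies in particular to every sequence of doubly stochastic matrices. □

### D. Comparison to Existing Work

Xiao and Boyd [3] showed that optimizing the per-step factor of one signed matrix is a convex problem. Designing several time-varying matrices without memory leads instead to polynomial equations [10]. Theorem 1 shows that convexity returns for any horizon once memory is free and (2) is imposed. The idea of tracking Gram matrices comes from the semidefinite characterization of quantum query complexity [11]. Lemma 1 adapts it to a sparsity constraint.

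For nonnegative weights, the relation between the best gap and vertex expansion was developed in [12], [13] and, for directed graphs, in [9]. Conclusion 2 of Theorem 3 extends the easy direction to signed weights. Conclusion 3 is the usual conductance argument, and the telescoping in Conclusion 1 is the hybrid argument of [14]. Olshevsky and Tsitsiklis [15] showed that negative weights do not remove the quadratic convergence time of memoryless time-invariant averaging on a line. Example 1 and Theorem 5 show how different other graphs can be.

Lifted Markov chains [16] use memory but remain nonnegative and subject to conductance bounds. Mixing in time comparable to the diameter requires relaxing the constraints of the lifting [17], [18].

The reflection in Algorithm 1 is the junction of wave digital filters [19], and is closely related to wave variables for delayed links [20] and to Szegedy's quantum walk [21]. The use of an electrical flow in the analysis follows [22], and the control of time averages through $I-U$ appears in [23]. What is specific to the directed setting is the choice of an equilibrium that vanishes on the return paths. To our knowledge, the resulting $\sqrt{\ell/\gamma^+}$ law and the separations in Theorem 5 are new.

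## VI. Concluding Remarks

We studied average consensus on a fixed, known, strongly connected graph when nonnegativity is dropped but consensus remains an equilibrium and perturbations are never amplified. The optimal scheme on each graph solves a semidefinite program. Its convergence time lies between the orders $(\gamma^+\log n)^{-1/4}$ and $\sqrt{\ell/\gamma^+}$. The upper end is attained up to a constant, and the lower end up to a logarithmic factor.

Our general constructions use vector messages and precomputed routes. We have not determined how much of their speed survives with scalar messages, or in the broadcast model of [1], where each node knows only its out-degree.
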